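# Minimum Resource Threshold Policies Under Contagion on an Unknown Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** To bring a communicable disease below a target level in every block of a population, a policymaker must decide whom to protect. The answer depends on a contact network that is rarely observed. The paper shows that adaptive experiments can replace network data. We consider Reed–Frost epidemics among $N$ units with unknown symmetric transmission probabilities, a bounded expected number of transmissions per unit, and environmental infection probabilities bounded away from zero and one. The treatment is fully protective and can be reassigned in independent waves, and only final disease status is recorded. We assume no sparsity, degree information, exposure mapping, or partial interference. After a number of waves polynomial in $\log N$ and $1/\epsilon$, our fitted model predicts unit-level outcomes under all $2^N$ allocations with mean absolute error $\epsilon$, with high probability. It yields a randomized policy that meets the target in every block and costs at most $\epsilon N$ more than the best policy for the true network. In contrast, order $N/\log N$ waves are necessary if the design is nonadaptive or if symmetry is dropped. The exponents in the upper bound are large, so it is not a practical sample size formula.

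## 1 Introduction

A basic problem in disease control is to reach an outcome target with as few resources as possible. Park et al. (2024) formalized it as the minimum resource threshold policy (MRTP). Let $\mathcal Y_B(\alpha)$ be the expected disease-free rate of a block $B$ when its units are treated independently with probability $\alpha$, and let $\mathcal T$ be the target. The MRTP of the block is

$$\theta^*_B=\inf\{\alpha\in[0,1]:\mathcal Y_B(\alpha)\ge\mathcal T\}.\tag{1}$$

For example, (1) gives the share of households in a census block that need protection from diarrheal disease if 75% are to stay healthy. Park et al. estimated it from observational data, assuming small independent blocks in which spillovers depend only on the fraction of treated peers.

The policy in (1) says how many units to treat, but not which ones. Park et al. raised the problem of combining it with an allocation policy that selects units. They also noted that datasets like theirs do not record who is connected to whom. Under contagion, this is a serious obstacle. The value of protecting a household depends on chains of transmission that can be long and can cross blocks. Each link may also be far too weak to detect on its own.

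The main goal of this paper is to show that the links need not be detected. We work in the reciprocal Reed–Frost model of Section 2, with a fully protective treatment that can be reassigned in independent waves. The number of waves we need is polylogarithmic in $N$, however many contacts each unit has. These waves suffice to predict the result of every allocation (Theorem 3.1) and to meet the target in every block at nearly minimal cost (Theorem 3.2). Without either adaptivity or reciprocity, nearly linearly many waves are necessary (Theorem 4.1).

Several works study whom to treat under interference. Dal Torrione et al. (2026) extended the MRTP to covariate-based treatment probabilities, with bounded independent clusters and a population-level target. Viviano (2025) used sampled network data, and Viviano and Rudder (2020) used independent clusters to optimize parametric policies. Closer to our setting are repeated experiments on one unknown network. For neighborhoods of size $s$, the guarantee of Agarwal et al. (2024) is exponential in $s$. For linear outcomes, that of Wang et al. (2026) is informative after about $s^2$ waves. The graph discovery procedure of Gleich et al. (2026) uses at least $N$ waves. For epidemics, Netrapalli and Sanghavi (2012) recovered the graph from infection times with a sample size polynomial in the degree. Narasimhan et al. (2015) learned cascade outcomes with a sample size polynomial in the size of the network. To our knowledge, none of the published guarantees is polylogarithmic on dense contact networks.

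Our design builds on two known ideas. The first is to refit a matrix whenever a query exposes an error (Frieze and Kannan, 1999; Hardt and Rothblum, 2010; Gupta et al., 2012). The second is the noisy power method (Hardt and Price, 2014); see Amsel et al. (2025) for matrix learning from exact products. An epidemic experiment does not return such products: its inputs are bounded, its response is nonlinear, and its noise is dependent and changes with the input. Our main technical step, Lemma 3.2, handles these difficulties. We also need epidemics to be stable under matrix approximation. Bollobás et al. (2010) proved a result of this kind for random graphs that converge to a kernel, whereas Lemma 3.3 is nonasymptotic and allows strong links. The lower bounds adapt ideas of Simchowitz et al. (2018) on adaptive eigenvector search and echo Boullé et al. (2024) on learning without an adjoint.

Section 2 gives the model, and Section 3 gives the design and its guarantees. Section 4 gives the lower bounds. All proofs are in the Supplementary Material.

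## 2 Setup

### 2.1 Review: Notation and the Reed–Frost Model

There are $N\ge2$ units. An allocation is a vector $a\in\{0,1\}^N$, where $a_i=1$ means that unit $i$ is protected and cannot be infected. Each unprotected unit $i$ is infected by the environment with probability $h_i$, in which case we call it a seed. An infected unit $j$ transmits to an unprotected unit $i$ with probability $p_{ji}$. All these trials are independent, and transmission continues until no new case occurs.

Let $P=(p_{ij})$, with zero diagonal. Let $Y_i=1$ if unit $i$ remains disease-free, and write

$$\mu_i(a;P,h)=\Pr(Y_i=1\text{ under allocation }a).$$

Each pair of units is involved in at most one relevant transmission trial. So, for symmetric $P$, the law of $Y$ has a standard equivalent description. Open each pair $\{i,j\}$ independently with probability $p_{ij}$, and call the connected components of unprotected units clusters. An unprotected unit is infected exactly when its cluster contains a seed.

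We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{\rm Fr}$ for the Frobenius norm. For a set $F$ of units, $\Pi_F$ is the coordinate projection onto $F$. The map $\operatorname{clip}$ truncates each coordinate to $[-1,1]$.

### 2.2 Assumptions

In wave $t$, the investigator chooses an allocation $A^t$ using the past data and observes $Y^t$. Both $P$ and $h$ are unknown. For known constants $R\ge1$ and $\kappa\in(0,1/2]$, we assume the following.

- (A1) *Independent Waves*: Given the past and $A^t$, the vector $Y^t$ follows the model of Section 2.1 with allocation $A^t$.
- (A2) *Reciprocity*: $p_{ij}=p_{ji}$ for all $i,j$.
- (A3) *Bounded Transmission*: $\sum_jp_{ij}\le R$ for all $i$.
- (A4) *Environmental Exposure*: $\kappa\le h_i\le1-\kappa$ for all $i$.

Assumption (A1) describes a recurrent disease and a temporary treatment, such as a course of prophylaxis. It excludes permanent installations and lasting immunity. Assumption (A2) holds if transmission depends only on the contact within a pair, and it can fail if units differ in infectiousness. Assumption (A3) bounds the reproduction number but not the number of contacts. A unit may have a few strong links, $N-1$ weak links, both, or none, and the epidemic may be supercritical. Assumption (A4) describes a disease with a reservoir, such as contaminated water.

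### 2.3 The Unit-Level MRTP

Partition the units into blocks of any sizes, with transmission allowed across blocks. A policy $\nu$ is a distribution on allocations. Given unit costs $c_i\in[0,1]$, define

$$\operatorname{cost}(\nu)=\mathrm E_{A\sim\nu}\sum_ic_iA_i,\qquad \mathcal Y_B(\nu)=\frac1{|B|}\sum_{i\in B}\mathrm E_{A\sim\nu}\,\mu_i(A;P,h).$$

For $\mathcal T\in[0,1]$, the unit-level MRTP is

$$\nu^*\in\arg\min_\nu\operatorname{cost}(\nu)\quad\text{subject to}\quad\mathcal Y_B(\nu)\ge\mathcal T\text{ for every block }B.\tag{2}$$

The competitors in (2) include all deterministic allocations and the block-level lotteries in (1).

## 3 Estimation

Fix $\epsilon,\delta\in(0,1/2)$ and set

$$\ell=\Big\lceil C_0\log\frac N{\epsilon\delta}\Big\rceil,\quad\rho=\frac{\epsilon}{C_1\ell},\quad m=\Big\lceil\frac{C_2\ell^{14}}{\epsilon^{11}}\Big\rceil,\quad\gamma=\frac2\epsilon,\quad\tau=\frac1{4\sqrt\ell}.$$

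The constants $C_1,C_2,C_0$ depend only on $(\kappa,R)$ and are chosen sufficiently large, in that order. Let $\mathcal P$ be the set of symmetric matrices with entries in $[0,1]$, zero diagonal, and row sums at most $R$.

### 3.1 Probing the Transmission Matrix

When few units are unprotected, chains of transmission are rare and the epidemic responds almost linearly. We use this to measure $Px$ for a chosen $x\in[-1,1]^N$.

In each wave, every unit is independently made a *sentinel* with probability $\rho$. Sentinels are left unprotected. We record $O_i=1$ if unit $i$ is an infected sentinel and $O_i=0$ otherwise. Let $\bar O$ denote an average of $O$ over $m$ waves.

First, run $m$ waves in which only sentinels are unprotected. Let $\hat h_i$ be $\bar O_i/\rho$ truncated to $[\kappa,1-\kappa]$.

A *probe at $x$* consists of $m$ waves in which each unit $j$ is also, independently, made a *source* with probability

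$$s_j=\rho(2+x_j)/\hat h_j.$$

Sentinels and sources are left unprotected, and all other units are protected. Let $\hat o$ be the value of $\bar O$ from one initial probe at $x=0$. We call $(\hat h,\hat o)$ the calibration. Each later probe returns the vector

$$Z_i(x)=\frac{\bar O_i-\hat o_i}{\rho^2(1-\hat h_i)}.\tag{3}$$

Call an average $\bar O$ *accurate* if each coordinate is within $\rho^3$ of its conditional mean. A probe or the calibration is accurate if its averages are.

**Lemma 3.1 (Probes).** *Suppose (A1)–(A4) hold and the calibration is accurate. Then $\|\hat h-h\|_\infty\le2R\rho\le\epsilon$. Given the calibration, the Jacobian of $f(x)=\mathrm EZ(x)$ satisfies $\|\nabla f(x)-P\|\le\epsilon/(80\ell)$ on $[-1,1]^N$. Every accurate probe satisfies $\|Z(x)-Px\|_\infty\le\epsilon/8$.*

### 3.2 Auditing a Fitted Matrix

A wrong fit $\hat P\in\mathcal P$ can predict random probes very well. For instance, a hidden split of the population into two communities changes the response to a random probe by only about $N^{-1/2}$ per unit. To expose such errors, we feed the prediction residual back as the next input.

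A *run on $F$* uses independent standard Gaussian vectors $g_0,\dots,g_\ell$. It starts from $u_0=\tau g_0$ and sets

$$x_t=\Pi_F\operatorname{clip}(u_t),\qquad u_{t+1}=\gamma\Pi_F\{Z(x_t)-\hat Px_t\}+\tau g_{t+1},\qquad 0\le t<\ell.\tag{4}$$

The run *flags* $i\in F$ if $|u_{t,i}|\ge1$ for some $t\le\ell$.

An *audit* starts with $F=\{1,\dots,N\}$ and performs $\lceil16000R\ell^4/\epsilon\rceil$ runs. After each run, it deletes the flagged units from $F$. Deletion keeps errors on a few units from hiding errors elsewhere.

**Lemma 3.2 (Audits).** *Suppose (A1)–(A4) hold, the calibration is accurate, and $\hat P\in\mathcal P$ is determined by the past. With conditional probability at least $1-Ne^{-\ell^2}$, the set $F$ left by the audit satisfies $\|\Pi_F(P-\hat P)\Pi_F\|\le\epsilon$.*

### 3.3 Refitting by Maximum Entropy

For $Q\in\mathcal P$, turn each row of $Q/R$ into a probability vector by putting the missing mass on the diagonal. Let $H(Q)\in[0,N\log N]$ be the sum of the entropies of these vectors. After calibration, the design repeats two steps.

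1. Let $\hat P$ maximize $H$ among the matrices $Q\in\mathcal P$ with $\|Z(x)-Qx\|_\infty\le\epsilon/8$ for all probes in earlier audits. This is a convex program.
2. Audit $\hat P$. If at most $\epsilon N$ units are deleted, stop and return $(\hat P,\hat h)$.

The design gives up and returns $(0,\hat h)$ if Step 1 is infeasible, or if it has not stopped after $\lceil256R^2\ell/\epsilon^3\rceil+1$ audits.

### 3.4 Theoretical Properties

The fitted matrix need not have the same links as $P$. The next lemma shows that it still produces nearly the same infection probabilities, even in epidemics much larger than those seen in the probes. Write $\bar\epsilon=7R\epsilon/\kappa$.

**Lemma 3.3 (Stability).** *Let $P,Q\in\mathcal P$ and $h,h'\in[\kappa,1]^N$ with $\|h-h'\|_\infty\le\epsilon$. Suppose $\|\Pi_F(P-Q)\Pi_F\|\le\epsilon$ for some $F$ with $|F^c|\le\epsilon N$. Then every allocation $a$ satisfies $\sum_i|\mu_i(a;P,h)-\mu_i(a;Q,h')|\le\bar\epsilon N$.*

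**Theorem 3.1 (Prediction of All Allocations).** *Suppose (A1)–(A4) hold. The design uses at most*

$$C(\kappa,R)\,\epsilon^{-15}\log^{20}\{N/(\epsilon\delta)\}$$

*waves, and with probability at least $1-\delta$,*

$$\max_{a\in\{0,1\}^N}\frac1N\sum_{i=1}^N\big|\mu_i(a;\hat P,\hat h)-\mu_i(a;P,h)\big|\le\bar\epsilon.\tag{5}$$

The bound does not involve the number of contacts or the strength of the weakest link. Because (5) is uniform in $a$, the blocks, costs, and target can be chosen after the experiment. For example, under any budget, maximizing the fitted population disease-free rate loses at most $2\bar\epsilon$.

Small blocks may still be predicted poorly, so we estimate the unit-level MRTP with an added correction.

1. Let $\tilde\nu$ minimize cost subject to $\sum_B|B|\{\mathcal T-\hat{\mathcal Y}_B(\nu)\}_+\le\bar\epsilon N$, where $\hat{\mathcal Y}_B$ is computed from $(\hat P,\hat h)$.
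2. Run $\lceil2\bar\epsilon^{-2}\log(2N/\delta)\rceil$ further waves with allocations drawn independently from $\tilde\nu$. Let $b_B$ be the observed infection rate in block $B$ plus $\bar\epsilon/2$.
3. Let $\hat\nu$ draw an allocation from $\tilde\nu$ and then protect each remaining unit of $B$ independently with probability $t_B=\{1-(1-\mathcal T)/b_B\}_+$.

**Theorem 3.2 (Unit-Level MRTP).** *Suppose (A1)–(A4) hold. With probability at least $1-2\delta$,*

$$\mathcal Y_B(\hat\nu)\ge\mathcal T\ \text{ for every block }B,\qquad\operatorname{cost}(\hat\nu)\le\operatorname{cost}(\nu^*)+3\bar\epsilon N/\kappa.$$

The target is met with no slack, even when the blocks are single units. The guarantee is statistical: we do not claim that the minimization defining $\tilde\nu$ can be carried out efficiently.

## 4 Lower Bounds

Let $N\ge4$ be even. Take a single block, with $c_i=1$, $h_i=1/2$, and $\mathcal T=3/4$. Say that a procedure *succeeds* on a class of transmission matrices if, for each matrix in the class, with probability at least $1/2$ it returns a policy satisfying

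$$\mathcal Y_B(\hat\nu)\ge\mathcal T-1/500,\qquad\operatorname{cost}(\hat\nu)\le\operatorname{cost}(\nu^*)+N/500.$$

A design has $r$ *batches* if its waves form $r$ consecutive groups of prespecified sizes, and each allocation depends only on earlier groups and on external randomization.

**Theorem 4.1.** *Suppose (A1) holds. There is an absolute constant $c>0$ with the following properties.*

*(a) If a procedure with $K$ waves in $r$ batches succeeds on the symmetric matrices with row sums at most $1/2$, then*

$$K\ge c\,r\Big\{\Big(\frac N{32\log N}\Big)^{1/r}-1\Big\}.$$

*(b) If a procedure with $K$ waves succeeds on all matrices with row and column sums at most $1/2$, then $K\ge c(N-32)/\log N$, however adaptive it is.*

With $r=1$, part (a) shows that nonadaptive designs need order $N/\log N$ waves. This covers repeated randomized saturation experiments whose assignment law is fixed in advance. Since $r(y^{1/r}-1)\ge\log y$, part (a) also shows that every design needs order $\log N$ waves. Part (b) shows that Assumption (A2) cannot be dropped.

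## 5 Discussion

Under reciprocal Reed–Frost contagion with environmental exposure, polylogarithmically many adaptive waves give nearly the same allocation performance as knowing the contact network. In this model, that settles the statistical side of the question of Park et al. (2024) about which units should receive the minimum resources.

The work has several limitations. First, it needs repeated experiments and a transmission model, so it does not replace the nonparametric observational analysis of Park et al. Second, the treatment used in the experiment must be fully protective, and we do not know whether partial protection suffices. Third, the upper bound $\log^{20}N$ is far from the lower bound $\log N$ and is too large for field use. Finding the right exponent is open.

## Supplementary Material

## A Proof of Lemmas and Theorems

Below, $C$ denotes a constant that depends only on $(\kappa,R)$, and not on $C_0,C_1,C_2$. The standard inequalities that we use by name can be found in Boucheron et al. (2013).

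In a probe, each unit is unprotected with probability at most $\bar q=4\rho/\kappa$. We take $C_1$ large enough that $\bar qR\le1/4$, which also gives $s_j\le1/2$.

### A.1 Useful Lemmas

Fix an accurate calibration, a set $F$, a matrix $\hat P\in\mathcal P$, and $x\in[-1,1]^N$. By (3),

$$X_0:=\gamma\Pi_F\{Z(x)-\hat Px\}=\Gamma\bar O+b(x).$$

Here $b$ is a nonrandom affine function, and $\Gamma$ is diagonal with entries in $[0,\omega]$ for $\omega=\gamma/(\kappa\rho^2)$.

Let $\sigma^2=4\omega^2\ell^2/m$. For large $C_2$, we have $1/m\le\sigma^2\le\tau^2/2$. Put $X=X_0+\sigma g'$, where $g'$ is an independent standard Gaussian vector.

**Lemma A.1.** *Every smooth Lipschitz function $\phi$ satisfies*

$$\operatorname{Var}\phi(X)\le3\sigma^2\,\mathrm E\|\nabla\phi(X)\|^2+\frac{\sigma^2\operatorname{Lip}(\phi)^2}{Nm}.$$

*Proof.* Let $\xi$ collect the sentinel, source, seed, and open-pair indicators of the $m$ waves. These are at most $2mN^2$ independent Bernoulli variables, and $X_0$ is coordinatewise nondecreasing in $\xi$. Let $\psi(\xi)=\mathrm E\{\phi(X)\mid\xi\}$, and let $\xi^{-e}$ be $\xi$ with coordinate $e$ set to zero. The Gaussian Poincaré and Efron–Stein inequalities give

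$$\operatorname{Var}\{\phi(X)\mid\xi\}\le\sigma^2\mathrm E\{\|\nabla\phi(X)\|^2\mid\xi\},\qquad\operatorname{Var}\psi\le\mathrm E\sum_{e:\xi_e=1}\{\psi(\xi)-\psi(\xi^{-e})\}^2.\tag{6}$$

Let $\mathcal G$ be the event that every cluster in every wave has at most $\ell$ units. Explore a cluster one unit at a time, revealing a unit's protection status only when an open pair reaches it. Given the past, the number of units added in a step is a sum of independent indicators with total mean at most $\bar qR\le1/4$. Its exponential moment is therefore at most $e^{(e-1)/4}\le e^{1/2}$. A cluster larger than $\ell$ requires at least $\ell$ additions in the first $\ell$ steps. Hence, for large $C_0$,

$$\Pr(\mathcal G^c)\le mNe^{-\ell/2}\le1/(N^4m).$$

Fix $\xi\in\mathcal G$. For $\xi_e=1$, let $d_e=X_0(\xi)-X_0(\xi^{-e})$. This vector has entries in $[0,\omega/m]$ and is supported on one cluster. Within a wave, coordinate $i$ can be changed only by the three indicators of a unit in the cluster of $i$, or by a bridge of that cluster. Thus at most $4\ell m$ of the vectors $d_e$ are nonzero at $i$, and

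$$\sum_{e'}\langle d_e,d_{e'}\rangle\le\ell\cdot4\ell m\cdot\omega^2/m^2=\sigma^2.$$

Define the Gaussian likelihood ratios $L_e=\exp\{-\langle d_e,g'\rangle/\sigma-\|d_e\|^2/(2\sigma^2)\}$. Conditionally on $\xi$,

$$\psi(\xi^{-e})-\psi(\xi)=\operatorname{Cov}\{\phi(X),L_e\},\qquad\operatorname{Cov}(L_e,L_{e'})=e^{\langle d_e,d_{e'}\rangle/\sigma^2}-1.$$

Since $e^t-1\le2t$ on $[0,1]$, the covariance matrix of $(L_e)$ is nonnegative with row sums at most 2. Its norm is thus at most 2. By Cauchy–Schwarz, the sum in (6) is at most $2\operatorname{Var}\{\phi(X)\mid\xi\}$.

On $\mathcal G^c$, the same sum is at most

$$2mN^2\cdot\operatorname{Lip}(\phi)^2N\omega^2/m^2\le\sigma^2N^3\operatorname{Lip}(\phi)^2.$$

The law of total variance completes the proof. ∎

The next lemma shows that one step of (4) acts on gradients almost as a linear map would. Its proof applies the Poincaré inequality twice, in the spirit of Chatterjee (2009).

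**Lemma A.2.** *Let $V$ be Lipschitz and let $g$ be an independent standard Gaussian vector. Define $\Psi(x)=\mathrm EV(X_0+\tau g)$ and $G(x)=\mathrm E\nabla V(X_0+\tau g)$. Then*

$$\|\nabla\Psi(x)-\gamma(P-\hat P)\Pi_FG(x)\|\le\frac{\gamma\epsilon}{40\ell}\operatorname{Lip}(V).$$

*Proof.* Assume $\operatorname{Lip}(V)=1$, and let $U(z)=\mathrm EV(z+\sqrt{\tau^2-\sigma^2}\,g)$. Then $\Psi=\mathrm EU(X)$, $G=\mathrm E\nabla U(X)$, and $\|\nabla U\|\le1$. Gaussian integration by parts and Bessel's inequality give

$$\|\nabla^2U\|_{\rm Fr}^2\le1/(\tau^2-\sigma^2)\le2/\tau^2.$$

Applying Lemma A.1 to each $\partial_iU$ and summing gives $\mathrm E\|\nabla U(X)-G\|^2\le8\sigma^2/\tau^2$. Applying it next to the 2-Lipschitz function $U(z)-\langle G,z\rangle$ gives

$$\operatorname{Var}\{U(X)-\langle G,X\rangle\}\le28\sigma^4/\tau^2.\tag{7}$$

Fix a unit vector $y$, and let $S$ be the score of the source indicators when $x$ moves in direction $y$. Then $\mathrm ES=0$ and

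$$\mathrm ES^2=m\sum_j\frac{y_j^2(\rho/\hat h_j)^2}{s_j(1-s_j)}\le\frac{2m\rho}\kappa.$$

Differentiating the finite sums over $\xi$ gives

$$\partial_y\Psi=\langle G,\partial_yb\rangle+\mathrm E\{U(X)S\},\qquad\gamma\Pi_F(\nabla f-\hat P)y=\partial_y\mathrm EX=\partial_yb+\mathrm E(XS).$$

Therefore

$$\partial_y\Psi-\langle G,\gamma\Pi_F(\nabla f-\hat P)y\rangle=\mathrm E[\{U(X)-\langle G,X\rangle\}S].$$

By (7), the absolute value of the right side is at most

$$C\sigma^2\sqrt{m\rho}/\tau\le C\gamma^2\ell^{5/2}\rho^{-7/2}m^{-1/2}\le CC_1^{7/2}C_2^{-1/2}\gamma\epsilon/\ell.$$

For large $C_2$, this is at most $\gamma\epsilon/(80\ell)$. By Lemma 3.1, proved next, replacing $\nabla f$ with $P$ adds at most the same amount. The result follows because $P-\hat P$ is symmetric. ∎

### A.2 Proof of Lemma 3.1

With only sentinels unprotected, $h_i\le\mathrm EO_i/\rho\le h_i+R\rho$. Hence $\|\hat h-h\|_\infty\le R\rho+\rho^2\le2R\rho$.

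In a probe, unit $j$ is unprotected with probability $q_j=\rho+(1-\rho)s_j$. Also, $\mathrm EO_i/\rho$ is the infection probability of $i$ given that it is unprotected. This probability does not depend on $q_i$. For $j\ne i$, its derivative in $q_j$ is the probability $\pi_{ij}$ that $j$ is pivotal, meaning that $i$ is infected when $j$ is unprotected but not when $j$ is protected. Thus $\partial_if_i=0$ and

$$\partial_jf_i=\frac{(1-\rho)\pi_{ij}}{(1-\hat h_i)\hat h_j}.$$

Compare pivotality with the event that $\{i,j\}$ is open, $j$ is a seed, and $i$ is not. The two events can differ only in the following cases:

- The pair is open, and $i$ or $j$ has an open pair with a third unprotected unit.
- The pair is closed, and a longer open path through unprotected units joins $i$ and $j$.

Consequently,

$$|\pi_{ij}-(1-h_i)h_jp_{ij}|\le2\bar qRp_{ij}+\sum_{k\ge2}\bar q^{\,k-1}(P^k)_{ij}.$$

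The matrix on the right is symmetric with row sums at most $4\bar qR^2$. Together with the bound on $\hat h$, this shows that the absolute row and column sums of $\nabla f-P$ are at most $C\rho$. So is its operator norm.

Accuracy of the calibration gives $\|f(0)\|_\infty\le\rho/\kappa$, and integrating the Jacobian gives $\|f(x)-Px\|_\infty\le C\rho$. An accurate probe has $\|Z(x)-f(x)\|_\infty\le\rho/\kappa$. Taking $C_1$ large proves all the claims. ∎

### A.3 Proof of Lemma 3.2

Write $M_F=\Pi_F(P-\hat P)\Pi_F$.

**Step 1: a run flags part of every leading eigenvector.** Condition on the history before a run on $F$, and suppose $\lambda=\|M_F\|>\epsilon$. Let $v$ be a unit eigenvector whose eigenvalue satisfies $|\lambda_v|\ge(1-1/\ell)\lambda$. It is supported on $F$. We claim that

$$q:=\mathrm E\sum_{i\text{ flagged}}v_i^2\ge\frac1{1600\ell^2}.\tag{8}$$

The sequence $(u_t)$ is a Markov chain. Define

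$$V_\ell(u)=\langle v,\operatorname{clip}(u)\rangle,\qquad V_t(u)=\mathrm E\{V_{t+1}(u_{t+1})\mid u_t=u\}.$$

Each $V_t$ is Lipschitz and bounded in absolute value by $\sqrt N$. Let $J(u)$ be the diagonal matrix with entries $\mathbb 1(|u_i|<1)$, and let $G_t(u)=\mathrm E\{\nabla V_{t+1}(u_{t+1})\mid u_t=u\}$. Lemma A.2 and the chain rule give, for almost every $u$,

$$\|\nabla V_t(u)-\gamma J(u)M_FG_t(u)\|\le\frac{\gamma\lambda}{40\ell}\operatorname{Lip}(V_{t+1}).\tag{9}$$

By induction, $\operatorname{Lip}(V_t)\le[\gamma\lambda\{1+1/(40\ell)\}]^{\ell-t}\le2(\gamma\lambda)^{\ell-t}$.

Each $u_t$ has a density, so $\beta_t=\mathrm E\langle v,\nabla V_t(u_t)\rangle$ is well defined. We have

$$\langle v,JM_FG_t\rangle=\lambda_v\langle v,G_t\rangle-\langle(I-J)v,M_FG_t\rangle,\qquad\mathrm E\|\{I-J(u_t)\}v\|\le\sqrt q.$$

Taking expectations in (9) therefore gives

$$|\beta_t-\gamma\lambda_v\beta_{t+1}|\le2\Big(\sqrt q+\frac1{40\ell}\Big)(\gamma\lambda)^{\ell-t}.$$

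Suppose (8) fails. Iterating the last display gives $|\beta_0-(\gamma\lambda_v)^\ell\beta_\ell|\le(\gamma\lambda)^\ell/10$. Since $\beta_\ell\ge1-q$, $(1-1/\ell)^\ell\ge1/4$, and $\gamma\lambda>2$,

$$|\beta_0|\ge(\gamma\lambda)^\ell\Big(\frac{1-q}4-\frac1{10}\Big)\ge\frac{2^\ell}8.$$

On the other hand, Gaussian integration by parts gives

$$|\beta_0|=\tau^{-1}\big|\mathrm E\{V_0(\tau g_0)\langle v,g_0\rangle\}\big|\le4\sqrt{N\ell}.$$

For large $C_0$, these bounds contradict each other. This proves (8).

**Step 2: deletion reduces a spectral potential.** Let $k=2\ell^2$ and $\Phi(F)=\operatorname{tr}M_F^k$. For $F'\subset F$, take an orthonormal eigenbasis of $M_{F'}$ within $\mathbb R^{F'}$. Each basis vector $w$ has eigenvalue $\langle w,M_Fw\rangle$, and Jensen's inequality gives $\langle w,M_Fw\rangle^k\le\langle w,M_F^kw\rangle$. Summing over the basis,

$$\Phi(F')\le\sum_{i\in F'}(M_F^k)_{ii}=\Phi(F)-\sum_v\lambda_v^k\sum_{i\in F\setminus F'}v_i^2,$$

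where $v$ ranges over an orthonormal eigenbasis of $M_F$.

The eigenvalues with $|\lambda_v|<(1-1/\ell)\lambda$ contribute at most $Ne^{-2\ell}\lambda^k\le\Phi(F)/2$ to $\Phi(F)$. By (8), a run that starts with $\|M_F\|>\epsilon$ therefore leaves a set $F'$ with

$$\mathrm E\Phi(F')\le\{1-1/(3200\ell^2)\}\Phi(F).$$

The norm $\|M_F\|$ cannot increase when $F$ shrinks. Hence the expectation of $\Phi(F)\mathbb 1(\|M_F\|>\epsilon)$ contracts by this factor at every run. Initially $\Phi\le N(2R)^k$, while $\|M_F\|>\epsilon$ implies $\Phi(F)>\epsilon^k$. By Markov's inequality, the audit ends with $\|M_F\|>\epsilon$ with probability at most

$$N(2R/\epsilon)^{2\ell^2}e^{-5R\ell^2/\epsilon}\le Ne^{-\ell^2}.\qquad∎$$

### A.4 Proof of Lemma 3.3

Fix $a$. We first change the matrix while keeping $h$ fixed. It suffices to bound the change in $\mathrm EW$, where $W=\sum_i\chi_iY_i$ and $\chi\in\{-1,1\}^N$ is arbitrary. Let $\Delta=Q-P$, and consider the epidemic with matrix $P^t=P+t\Delta$ for $t\in[0,1]$.

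For an unprotected unit $k$ with cluster $\mathcal C_k$, let

$$I_k=1-Y_k,\qquad w_k=Y_k\sum_{i\in\mathcal C_k}\chi_i.$$

Set both to zero for protected units. Given the open pairs, $Y_k=1$ has probability at most $(1-\kappa)^{|\mathcal C_k|}$. Thus the conditional means of $|w_k|$ and $w_k^2$ are at most $1/\kappa$ and $1/\kappa^2$, respectively.

Let $D_{jk}$ be the mean of $W$ with $\{j,k\}$ forced open minus its mean with $\{j,k\}$ forced closed. Opening a closed pair matters only when it joins an infected cluster to a healthy one, and it changes $W$ by exactly $-(I_jw_k+I_kw_j)$. It follows that $|D_{jk}|\le2/\kappa$. The same expression vanishes when the pair is already open, so

$$D_{jk}=-\mathrm E(I_jw_k+I_kw_j)+P^t_{jk}D_{jk}.$$

By multilinearity, $\frac d{dt}\mathrm EW=\sum_{j<k}\Delta_{jk}D_{jk}$. For $j,k\in F$, we have $|\Delta_{jk}|\le\epsilon$. The pairs inside $F$ therefore contribute at most

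$$\big|\mathrm E\,I^\top\Pi_F\Delta\Pi_Fw\big|+\frac{2\epsilon}\kappa\sum_{j<k}P^t_{jk}\le\frac{(1+R)\epsilon N}\kappa$$

in absolute value. The other pairs have $\sum|\Delta_{jk}|\le2R\epsilon N$ and contribute at most $4R\epsilon N/\kappa$. Integrating over $t$ bounds the effect of changing the matrix by $6R\epsilon N/\kappa$.

Finally, an unprotected unit has $\mu_i=\mathrm E\prod_{j\in\mathcal C_i}(1-h_j)$. Replacing $h$ with $h'$ changes this by at most $\epsilon\sup_{n\ge1}n(1-\kappa)^{n-1}\le\epsilon/\kappa$. The total is at most $7R\epsilon N/\kappa$. ∎

### A.5 Proof of Theorem 3.1

There are at most $C\ell/\epsilon^3$ audits. Each has at most $C\ell^4/\epsilon$ runs of $\ell$ probes, and each probe has $m$ waves. This gives the stated number of waves.

Let $\mathcal E$ be the event that all of the following hold:

- Every average $\bar O$ is accurate.
- Every Gaussian vector in (4) satisfies $\tau\|g_t\|_\infty\le1/2$.
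- Every audit satisfies the conclusion of Lemma 3.2.

For large $C_2$, we have $m\rho^6\ge\ell$. Hoeffding's inequality, the Gaussian tail bound, and Lemma 3.2 then give $\Pr(\mathcal E^c)\le CN\ell^6\epsilon^{-4}e^{-2\ell}$. For large $C_0$, this is at most $\delta$.

Work on $\mathcal E$. By Lemma 3.1, the true $P$ is always feasible in the refitting step. Suppose an audit of $\hat P$ deletes more than $\epsilon N$ units, and let $\hat P'$ be the next fit. By (4), for each deleted unit $i$ there was a probe with

$$|Z_i(x)-(\hat Px)_i|\ge1/(2\gamma)=\epsilon/4.$$

The matrix $\hat P'$ fits that probe to within $\epsilon/8$. Since $\|x\|_\infty\le1$, the $i$th rows of $\hat P$ and $\hat P'$ differ by at least $\epsilon/8$ in $\ell_1$ norm.

The feasible sets are convex and nested, so the midpoint of $\hat P$ and $\hat P'$ was feasible when $\hat P$ was chosen. Optimality of $\hat P$ and Pinsker's inequality give

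$$H(\hat P)\ge H\Big(\frac{\hat P+\hat P'}2\Big)\ge\frac{H(\hat P)+H(\hat P')}2+\frac{\epsilon N}8\Big(\frac\epsilon{8R}\Big)^2.$$

Each such audit thus lowers $H$ by at least $\epsilon^3N/(256R^2)$. This can happen at most $256R^2\epsilon^{-3}\log N$ times, so the design stops without giving up. At that point $|F^c|\le\epsilon N$, $\|M_F\|\le\epsilon$, and $\|\hat h-h\|_\infty\le\epsilon$. Lemma 3.3 gives (5). ∎

### A.6 Proof of Theorem 3.2

Suppose (5) holds. Then $\sum_B|B|\,|\hat{\mathcal Y}_B(\nu)-\mathcal Y_B(\nu)|\le\bar\epsilon N$ for every policy $\nu$. In particular, $\nu^*$ satisfies the constraint defining $\tilde\nu$. It follows that

$$\operatorname{cost}(\tilde\nu)\le\operatorname{cost}(\nu^*),\qquad\sum_B|B|\{\mathcal T-\mathcal Y_B(\tilde\nu)\}_+\le2\bar\epsilon N.$$

Let $\iota_B=1-\mathcal Y_B(\tilde\nu)$. By Hoeffding's inequality, with conditional probability at least $1-\delta$, every block satisfies $\iota_B\le b_B\le\iota_B+\bar\epsilon$.

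Protecting more units never creates an infection. Each unit of $B$ also receives extra protection with independent probability $t_B$. Therefore

$$1-\mathcal Y_B(\hat\nu)\le(1-t_B)\iota_B\le(1-t_B)b_B\le1-\mathcal T.$$

By (A4), the expected number of unprotected units in $B$ under $\tilde\nu$ is at most $|B|\iota_B/\kappa$. The extra cost is thus at most

$$\frac1\kappa\sum_B|B|t_Bb_B=\frac1\kappa\sum_B|B|\{b_B-(1-\mathcal T)\}_+\le\frac{3\bar\epsilon N}\kappa.\qquad∎$$

### A.7 Proof of Theorem 4.1

In this proof, $C$ is an absolute constant. Let $N=2n$, and pair unit $k$ with unit $n+k$. A uniform vector $\zeta\in\{-1,1\}^n$ sends one member of each pair to group 1 and the other to group 2. Put $p=1/(2N)$.

- For part (a), let $p_{ji}=p$ when $i$ and $j$ are in different groups.
- For part (b), let $p_{ji}=p$ when $j$ is in group 1 and $i\ne j$.

All other entries are zero. In both cases, protecting group 1 stops all transmission and attains the target, so $\operatorname{cost}(\nu^*)\le N/2$.

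For an allocation, let $n_1,n_2$ be the numbers of unprotected units in the two groups. Write $z_c=n_c/n$, $\bar z=(z_1+z_2)/2$, and $D=(z_2-z_1)/2$.

**Step 1: success requires information of order $N$.** An unprotected unit in group 2 is infected with probability at least

$$\tfrac12+\tfrac12(1-e^{-z_1/8})\ge\tfrac12+z_1/18.$$

The population infection rate is therefore at least $\bar z/2+z_1z_2/36$. Under a successful policy, $\mathrm E\bar z\ge1/2-1/500$, and hence $\mathrm Ez_1z_2\le54/500$. Since $D^2=\bar z^2-z_1z_2$, such a policy has $\mathrm ED^2\ge1/8$. An allocation drawn from the procedure's output thus has $\mathrm ED^2\ge1/16$ unconditionally.

For fixed $a$, we have $nD^2=\{\sum_k\zeta_k(a_k-a_{n+k})\}^2/(4n)$. The sum is sub-Gaussian with variance proxy $n$, so $\mathrm E_\zeta e^{nD^2}\le\sqrt2$. As in Russo and Zou (2016), the Donsker–Varadhan inequality gives, for any random allocation $A$,

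$$n\,\mathrm ED^2\le\mathcal I(\zeta;A)+1,\tag{10}$$

where $\mathcal I$ denotes mutual information. By data processing, success requires $\mathcal I(\zeta;\text{data})\ge N/32-1$.

**Step 2: the information in one wave.** Fix $\zeta$ and $a$, and represent the transmission trials as independent directed arcs. For unprotected $i$, let $\mathcal B_i$ be the set of units with an open directed path to $i$ among unprotected units, including $i$ itself. Counting paths gives $\Pr(j\in\mathcal B_i)\le1/N$ for $j\ne i$. So changing one unit's protection changes another unit's infection probability by at most $1/N$. The infection probability $\theta_c$ of an unprotected unit in group $c$ lies in $[1/2,3/4]$.

To bound covariances, reveal $\mathcal B_i$, the arcs into its members, and their seed indicators. Replacing these variables with fresh copies gives an independent copy of the epidemic. The outcome of a unit $k\ne i$ is unchanged unless its set $\mathcal B_k$ in the copy meets the original $\mathcal B_i$. Hence

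$$|\operatorname{Cov}(Y_i,Y_k)|\le\sum_j\Pr(j\in\mathcal B_i)\Pr(j\in\mathcal B_k)\le3/N.$$

The number $T_c$ of cases in group $c$ therefore has variance at most $2n_c$.

For $\theta\in[1/2,3/4]$, let $Q_\theta$ infect the unprotected units independently with probability $\theta$. Given $(T_1,T_2)$, both $Q_\theta$ and the true law are uniform over the possible infected sets. Also, the $\operatorname{Bin}(s,\theta)$ mass at $t$ is at least

$$(s+1)^{-1}\exp\Big\{-\frac{(t-s\theta)^2}{s\theta(1-\theta)}\Big\}.$$

Dropping the entropy of $(T_1,T_2)$ and omitting any group with $n_c=0$, we obtain

$$\operatorname{KL}\{\operatorname{law}(Y)\,\|\,Q_\theta\}\le C\Big\{\log N+\sum_cn_c(\theta_c-\theta)^2\Big\}.\tag{11}$$

**Step 3: part (a).** A wave with no unprotected unit carries no information. Otherwise, let $\theta$ be the infection probability of an unprotected unit when each group has $\lfloor(n_1+n_2-1)/2\rfloor$ other unprotected units. This value depends on $a$ but not on $\zeta$. By symmetry of the groups and Step 2, $|\theta_c-\theta|\le|D|+2/N$. The right side of (11) is then at most $C(\log N+nD^2)$.

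Let $\mathcal I_b$ be the information about $\zeta$ after batch $b$, and let $K_b$ be the size of that batch. Applying (10) to each of its allocations gives

$$\mathcal I_b+\log N\le(1+CK_b)(\mathcal I_{b-1}+\log N).$$

Multiply these inequalities over the batches. With Step 1 and the arithmetic–geometric mean inequality, this gives

$$N/32\le(1+CK/r)^r\log N,$$

which proves (a).

**Step 4: part (b).** Here the infection probability of an unprotected unit depends only on the number of other unprotected units in group 1. Let $\theta$ be its value when that number is $n_1$. Then $|\theta_c-\theta|\le1/N$, and $\theta$ depends on $\zeta$ only through $n_1$.

Revealing $n_1$ conveys at most $\log(n+1)$ units of information. Given $n_1$, (11) shows that the wave conveys at most $C\log N$ more. By Step 1, $N/32-1\le CK\log N$, which proves (b). ∎
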